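# The Complexity of Most Permissive Equilibria in Multiplayer Reachability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permissive equilibrium allows a set of moves after each history, so that every way of choosing among these moves is an equilibrium. For reachability games, Goeminne and Monmege decide in PSPACE whether some permissive equilibrium respects given unary bounds on the penalties paid for blocked moves. We ask whether one can also require the solution to be *most permissive*, that is, not included in another solution. For Nash equilibria with no bounds on retaliation penalties, this comes for free: whenever a solution exists, a most permissive one does. For subgame perfect equilibria with unary bounds, the problem becomes NEXPTIME-complete, even with unit weights and bounds in $\{0,1,\infty\}$. The lower bound uses one player whose retaliation penalty is bounded while his main penalty is not. With unary bounds and no such player, the problem is PSPACE-complete, and it is already PSPACE-hard with no bounds at all.

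## 1 Introduction

A system made of components with their own goals can be modelled as a *multiplayer game played on a graph*. Synthesizing a stable behaviour of the system then means finding a *Nash equilibrium* (NE) or a *subgame perfect equilibrium* (SPE). An ordinary equilibrium prescribes one move in each situation, and offers nothing when this move is unavailable. A *permissive equilibrium*, introduced by Goeminne and Monmege [12], offers a set of moves, any of which may be taken.

There are two ways to compare permissive equilibria. The *qualitative* one is inclusion of the sets of allowed moves, history by history. The *quantitative* one charges a *penalty* for each blocked move. The *main penalty* is counted on the plays where everybody follows the equilibrium, and the *retaliation penalty* is counted after a deviation. In [12], the qualitative view is set aside on the ground that most permissive equilibria need not exist. That article then shows that the existence of a permissive equilibrium within unary penalty bounds is in PSPACE, with retaliation penalties left unconstrained in the case of NEs.

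A penalty only records the worst play, so a solution may block many moves for no reason. One would prefer a solution to which nothing can be added. We determine how far the results of [12] can be strengthened in this direction.

**Related works.** For two-player zero-sum games, Bernet, Janin and Walukiewicz [2] compare strategies by inclusion of their outcomes. Safety games have a most permissive winning strategy, and parity games need not. Penalties are due to Bouyer, Duflot, Markey and Renault [3], and were extended to parity objectives in [4] and to quantitative reachability in [7]. Strategy templates [1] and most general secure equilibria [14] describe sets of strategies by other means, which can express liveness requirements. The constrained existence of ordinary SPEs in reachability games is PSPACE-complete [5]. The closest work is [12], from which we take the model, the penalties and the inclusion order. To our knowledge, the existence of most permissive equilibria in this model has not been studied as a decision problem.

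**Contribution.** The answer depends on the kind of equilibrium.

- For NEs with unconstrained retaliation penalties, every instance with a solution has a most permissive one (Theorem 5). In particular, every reachability game has a most permissive NE. This corrects a statement of [12, Sections 1 and 3]; see Example 2.
- For SPEs with unary bounds, the existence of a most permissive solution is NEXPTIME-complete (Theorem 9). The PSPACE bound of [12] therefore does not extend to this problem, unless PSPACE = NEXPTIME.
- For SPEs with unary bounds, the problem is PSPACE-complete if every player with a finite retaliation bound also has a finite main bound. In particular, deciding whether a game has a most permissive SPE is PSPACE-complete.

The full proofs of the two upper bounds are in the appendix.

## 2 Multiplayer reachability games

A *reachability game* consists of players $N=\{1,\dots,n\}$, a finite directed graph $(V,E)$ without deadlocks, a partition $(V_i)_{i\in N}$ of $V$, target sets $F_i\subseteq V$, and an initial vertex $v_0$. We write $\mathrm{Succ}(v)$ for the set of successors of $v$. A *sink* is a vertex whose only successor is itself.

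*Plays* and *histories* are the infinite and finite paths from $v_0$. A history $h$ has the same *owner* and *successors* as its last vertex $\mathrm{Last}(h)$. Every history counts as a prefix and as an extension of itself. A *move* is a pair $(h,u)$ where $u$ is a successor of $h$. We let $\mathrm{Visit}(h)$ be the set of players whose target set is met by $h$. A play is *winning* for player $i$, and gives him *gain* $1$, if it meets $F_i$. Otherwise it is *losing* and gives him gain $0$.

A *strategy profile* chooses a successor of each history. It is an NE if no player can increase his gain by changing his own choices. It is an SPE if this holds after every history. We use two known facts about reachability games. An SPE always exists [16]. Moreover, a strategy profile is an SPE iff, after every history $h$, the owner of $h$ cannot increase his gain by changing his choice at $h$ only [5, 6].

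## 3 Permissiveness in strategies

A *multi-strategy profile* $\Theta$, or *profile* for short, maps each history $h$ to a non-empty set $\Theta(h)$ of successors. The move $(h,u)$ is *allowed* if $u\in\Theta(h)$, and *blocked* otherwise. We write $\Theta\subseteq\Theta'$, and say that $\Theta'$ is *above* $\Theta$, if $\Theta(h)\subseteq\Theta'(h)$ for all $h$. A profile is a *permissive NE* (resp. *permissive SPE*) if every strategy profile that uses only allowed moves is an NE (resp. an SPE). Both properties pass to smaller profiles.

A history is *reachable from $h$* if it extends $h$ by allowed moves. The *outcomes from $h$* are the plays that extend $h$ by allowed moves. The *main tree* is the set of histories reachable from $v_0$. The other histories are *off-tree*.

Edges carry weights $w\colon E\to\mathbb N$. For $v\in V_i$ and $A\subseteq \mathrm{Succ}(v)$, let $c(v,A)\in\mathbb N^n$ be the vector with $\sum_{u\in\mathrm{Succ}(v)\setminus A}w(v,u)$ in coordinate $i$ and $0$ elsewhere. At history $h$, the players *pay* $c(\mathrm{Last}(h),\Theta(h))$. Let $\mathrm{Pen}_\Theta(h)$ be the coordinatewise supremum, over the outcomes from $h$, of the total paid from $h$ on.

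The *main penalty* is $\mathrm{Pen}_\Theta(v_0)$. The *retaliation penalty* is the supremum of $\mathrm{Pen}_\Theta(h)$ over the off-tree histories $h$, or $0$ if there are none. (In [12], coordinate $i$ only ranges over the off-tree histories owned by $i$. This gives the same value.)

**Definition 1 (Solutions).** An *instance* is a weighted game with bounds $m,r\in(\mathbb N\cup\{\infty\})^n$. Once the kind of equilibrium is fixed, a *solution* is a permissive equilibrium with main penalty at most $m$ and retaliation penalty at most $r$. It is *most permissive* if no other solution is above it.

When all bounds are infinite, these are the most permissive NEs and SPEs of [12]. That article also considers two variants, in which some outcome from $v_0$ (*weakly winning*) or every outcome from $v_0$ (*strongly winning*) must be winning for all players of a given set.

**Example 2.** Consider the one-player game of [12, Figure 1], with edges $v_0\to v_0$, $v_0\to v_1$, $v_1\to v_1$ and target $v_1$. A profile is a permissive SPE iff it blocks the loop on $v_0$ after infinitely many of the histories $v_0^k$. One more move can always be allowed, so there is no most permissive SPE.

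There is, however, a most permissive NE: block the loop at the history $v_0$, and allow every other move. The only outcome from $v_0$ is winning. The only larger profile has the losing outcome $v_0^\omega$ and is not a permissive NE. For NEs, the example thus shows non-existence if profiles are compared by their outcomes, as in [2], but not for the order $\subseteq$ defined in [12].

**Problem 1 (Most permissive solution problem).** Given an instance, does it have a most permissive solution?

## 4 Characterizations of most permissive equilibria

We first describe how a profile can fail to be a permissive equilibrium. The conditions restate the resistance to deviations of [12].

The *type* $\tau_j(h)\subseteq\{0,1\}$ is the set of gains of player $j$ on the outcomes from $h$. A *conflict* at a history $h$ owned by $i$ is a pair of distinct successors $u,u'$ with
$$u\in\Theta(h),\qquad 0\in\tau_i(hu),\qquad 1\in\tau_i(hu').$$

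A *Nash witness* consists of a player $i$, an outcome $\rho$ from $v_0$ that is losing for $i$, and a history $g$ ending at its first visit to $F_i$. We require that $i$ owns the longest common prefix of $\rho$ and $g$, and that $i$ makes all the blocked moves of $g$.

**Lemma 3.** *A profile is a permissive NE iff it has no Nash witness. It is a permissive SPE iff it has no conflict. There is no conflict at a history $h$ owned by $i$ iff one of the following holds:*

- **(W)** *$\tau_i(hu)=\{1\}$ for all $u\in\Theta(h)$;*
- **(L)** *$\tau_i(hu)=\{0\}$ for all successors $u$;*
- **(S)** *$|\Theta(h)|=1$ and $\tau_i(hu)=\{0\}$ for all blocked successors $u$.*

*Proof.* A profitable deviation gives a Nash witness: cut the deviating play at its first visit to $F_i$. Conversely, given a witness, choose allowed moves that follow $\rho$, and that follow $g$ at the histories not owned by $i$. These requirements are compatible, and following $g$ is then profitable for $i$.

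Choices made after distinct successors of $h$ are independent. Hence there is a conflict at $h$ iff, for some strategy profile using allowed moves, changing the choice at $h$ alone is profitable. This gives the second claim.

Each of (W), (L) and (S) excludes a conflict. Conversely, suppose that there is no conflict and that (W) fails. Some allowed $u$ has $0\in\tau_i(hu)$, so all other successors have type $\{0\}$. If none of them is allowed, (S) holds. Otherwise $\tau_i(hu)=\{0\}$ as well, and (L) holds. ∎

We obtain most permissive solutions from the next lemma, which applies to both kinds of equilibria. A *limit above $\Theta$* is the pointwise union of a non-empty chain of solutions above $\Theta$.

**Lemma 4.** *Let $\Theta$ be a solution.*

1. *Every limit above $\Theta$ respects the penalty bounds.*
2. *Suppose that, for every limit $\Theta^*$ above $\Theta$, each play with finitely many moves blocked by $\Theta^*$ has finitely many moves blocked by $\Theta$. Then some most permissive solution is above $\Theta$.*

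*The same holds in the weakly and strongly winning variants.*

*Proof.* On any finite set of histories, a limit $\Theta^*$ agrees with all large enough members of its chain. A violation of a penalty bound is determined by the prefixes of a single history. This proves (1).

Under the hypothesis of (2), each outcome of $\Theta^*$ from a history $h$ is an outcome from $h$ of all large enough members. A conflict or a Nash witness involves at most two such outcomes and finitely many other moves, so it would already occur in a member. The same goes for an outcome violating the strongly winning condition, while the weakly winning condition passes to larger profiles. Thus $\Theta^*$ is a solution, and Zorn's lemma applies. ∎

### 4.1 Most permissive Nash equilibria

Punishing a deviating player is a safety objective, so it can be done in a most permissive way [2]. This suffices for NEs.

**Theorem 5.** *For NEs with $r=(\infty,\dots,\infty)$, every instance with a solution has a most permissive solution. The same holds in the weakly and strongly winning variants. In particular, every reachability game has a most permissive NE.*

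*Proof.* Let $R_i\supseteq F_i$ be the set of vertices from which player $i$ can force a visit to $F_i$. Every vertex outside $R_i$ has a successor outside $R_i$. If it belongs to $i$, all its successors are outside $R_i$.

Let $\Theta$ be a solution with main tree $T$. Define $\Theta_0$ to agree with $\Theta$ on $T$. Any history $g\notin T$ leaves $T$ by a move $(h,u)$ of some player $i$. If $g$ avoids $R_i$ from $u$ on, let $\Theta_0(g)$ consist of the successors outside $R_i$. Otherwise, let it consist of all successors. Then $\Theta_0$ has the same main tree and main penalty as $\Theta$.

Suppose that $(i,\rho,g)$ is a Nash witness for $\Theta_0$. It is not one for $\Theta$, so $g$ leaves $T$, necessarily by a move $(h,u)$ of player $i$. If $u\notin R_i$, the rest of $g$ stays outside $R_i$ and cannot end in $F_i$. So $u\in R_i$. Player $i$ can then extend $hu$ to a history $g'$ that reaches $F_i$ while the other players follow $\Theta$. As $hu$ is not a prefix of $\rho$, the triple $(i,\rho,g')$ is a Nash witness for $\Theta$, a contradiction.

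Hence $\Theta_0$ is a solution. Every play has at most two moves blocked by $\Theta_0$: one that leaves $T$ and one that enters $R_i$. Lemma 4 concludes. The last claim follows because an NE always exists. ∎

### 4.2 Most permissive subgame perfect equilibria

Fix a permissive SPE $\Theta$. Allowing more moves at $h$ enlarges the types of $h$, which may create conflicts at its prefixes. We record the players for whom this happens.

A move $(g,x)$ *pins* the owner $j$ of $g$ if replacing $\tau_j(gx)$ by $\{0,1\}$ creates a conflict at $g$. Let $C(h)$ be the set of players pinned by a move $(g,x)$ such that $h$ is reachable from $gx$. Thus $C(v_0)=\emptyset$. The set $C(hu)$ consists of the player pinned by $(h,u)$, if any, together with $C(h)$ if this move is allowed. For $j\in C(h)$, the type $\tau_j(h)\subseteq\tau_j(gx)$ is a singleton, since $\Theta$ has no conflict.

**Lemma 6.** *Let $h$ be owned by $i$, and let $U$ be a non-empty set of blocked successors of $h$. Let $\Theta'\supseteq\Theta$, with types $\tau'$, satisfy $\Theta'(h)=\Theta(h)\cup U$ and otherwise differ from $\Theta$ only at extensions of the histories $hu$ with $u\in U$. Suppose that $\Theta'$ has no conflict at these extensions. Then $\Theta'$ is a permissive SPE iff $\tau_i(h)$ is a singleton and*
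$$\tau'_j(hu)=\tau_j(h)\qquad\text{for all }u\in U\text{ and }j\in C(h)\cup\{i\}.$$

*Proof.* Only prefixes of $h$ can carry a conflict. Since $|\Theta'(h)|\ge2$, there is none at $h$ iff (W) or (L) holds for $\Theta'$. Either case makes $\tau_i(h)$ a singleton and gives the equalities for $j=i$. Conversely, assume these equalities. If $\tau_i(h)=\{1\}$, they give (W). If $\tau_i(h)=\{0\}$, all successors have type $\{0\}$ for $i$ under $\Theta$ by Lemma 3, and we get (L).

Now let $gx$ be a prefix of $h$, and let $j$ own $g$. Among the types relevant to a conflict at $g$, only $\tau_j(gx)$ can change. If $h$ is reachable from $gx$ and $\tau'_j(h)\ne\tau_j(h)$, then $\tau'_j(gx)=\{0,1\}$. Otherwise this type is unchanged. So a conflict appears at a strict prefix of $h$ iff $\tau'_j(h)\neq\tau_j(h)$ for some $j\in C(h)$. As $\tau_j(h)$ is a singleton, this means that one of the equalities fails for $j$. ∎

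Define the *budget* of a history by $\beta(v_0)=m$ and
$$\beta(hu)=\begin{cases}\beta(h)-c(\mathrm{Last}(h),\Theta(h))&\text{if }u\in\Theta(h),\\ r&\text{otherwise,}\end{cases}$$
where $\infty-k=\infty$. The profile respects the bounds iff all budgets are non-negative.

For a non-empty set $U$ of blocked successors of $h$, let $\Theta+(h,U)$ be the profile obtained by adding $U$ to $\Theta(h)$. We also let
$$b(h,U)=\beta(h)-c(\mathrm{Last}(h),\Theta(h)\cup U).$$

**Definition 7.** A solution $\Theta$ is *stable* if there is no pair $(h,U)$ such that $h$ is off-tree, $b(h,U)=r$, and $\Theta+(h,U)$ is a permissive SPE. It is *closed* if all solutions above it have the same main tree. An instance is *tame* if $r_i<\infty$ implies $m_i<\infty$ for every player $i$.

**Theorem 8.** *For SPEs, an instance has a most permissive solution iff it has a stable and closed solution. A tame instance has a most permissive solution iff it has a stable solution.*

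*Proof.* A most permissive solution is closed. It is also stable: if $(h,U)$ contradicts stability, no budget decreases in $\Theta+(h,U)$, which is thus a larger solution.

Conversely, let $\Theta$ be stable, and suppose that it is closed or that the instance is tame. We check the hypothesis of Lemma 4(2). Suppose that a play $\rho$ has finitely many moves blocked by a limit $\Theta^*$, but infinitely many blocked by $\Theta$.

Under $\Theta^*$, every player with a finite retaliation bound pays a finite total along $\rho$. If $\rho$ leaves the main tree of $\Theta^*$, this follows from the retaliation bounds and Lemma 4(1). Otherwise $\Theta$ is not closed, so the instance is tame and we use the main bounds.

We can therefore choose a prefix $g$ of $\rho$, entered by a move blocked by $\Theta$, from which on $\Theta^*$ allows all moves of $\rho$ and these players pay nothing. Let $h$ be the first prefix of $\rho$, from $g$ on, where $U=\Theta^*(h)\setminus\Theta(h)$ is non-empty. The two profiles agree from $g$ until just before $h$, so $b(h,U)=r$. Moreover, $\Theta+(h,U)$ is included in a member of the chain, and is thus a permissive SPE. This contradicts stability. ∎

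## 5 Computation of most permissive equilibria

For NEs with unconstrained retaliation penalties, Theorem 5 shows that Problem 1 coincides with the problem solved in [12]. From now on, equilibria are SPEs.

**Theorem 9.** *For SPEs, with the finite bounds encoded in unary:*

1. *Problem 1 is NEXPTIME-complete. Hardness holds with unit weights, bounds in $\{0,1,\infty\}$, and a single player $i$ such that $r_i<m_i=\infty$.*
2. *Problem 1 is PSPACE-complete on tame instances. Hardness holds when all bounds are infinite.*

### 5.1 Lower bound for arbitrary instances

A *dependency quantified Boolean formula* $\Phi$ has universal variables $X$, existential variables $Y$, a set $D_y\subseteq X$ for each $y\in Y$, and a propositional formula $\varphi$ over $Z=X\cup Y=\{z_1,\dots,z_p\}$. Given a family $f$ of functions $f_y\colon\{0,1\}^{D_y}\to\{0,1\}$, a *counterexample to $f$* is a valuation $\nu$ of $Z$ that falsifies $\varphi$ and satisfies $\nu(y)=f_y(\nu|_{D_y})$ for all $y\in Y$. The formula $\Phi$ is *true* if some family has no counterexample. Deciding truth is NEXPTIME-complete [15].

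In our game, the retaliation bounds force every solution to write a family $f$ in its off-tree histories. Bringing these histories into the main tree, within the main bounds, amounts to exhibiting a counterexample to $f$. A cycle provides a new copy of the construction after each such extension.

**The graph.** All weights are $1$. There are sinks $\top$ and $\bot$. Each $z\in Z$ has two *test vertices*: a sink $t_{z,0}$, and a vertex $t_{z,1}$ with successors $\top$ and $\bot$. For sets $S,S'$ of vertices, we use two constructors, which create fresh vertices at each use:

- the *and-vertex* $\mathsf{and}(S)$ has successors $S\cup\{\top,\bot\}$;
- the *or-vertex* $\mathsf{or}(S,S')$ has successors $\top$, $\mathsf{and}(S)$ and $\mathsf{and}(S')$.

The sets $S,S'$ will never contain an and-vertex. The graph has four parts.

1. *Formula.* Put $\neg\varphi$ in negation normal form. Define sets of vertices by $[z]=\{t_{z,1}\}$, $[\neg z]=\{t_{z,0}\}$, $[\psi\wedge\psi']=[\psi]\cup[\psi']$ and $[\psi\vee\psi']=\{\mathsf{or}([\psi],[\psi'])\}$.

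2. *Tables.* Let $y\in Y$ and $D_y=\{x_1,\dots,x_d\}$. A vertex $\ell_y$ has two successors, called *choice vertices*. Each of them has successors $t_{y,0}$ and $t_{y,1}$. Let $e_{y,d}=\ell_y$ and, for $k=d,\dots,1$,
$$e_{y,k-1}=\mathsf{or}\big(\{t_{x_k,0},e_{y,k}\},\ \{t_{x_k,1},e_{y,k}\}\big).$$
A path from $e_{y,0}$ to $\ell_y$ *spells* a valuation of $D_y$, by its choice of and-vertices.

3. *Valuation.* Let $S_0=[\neg\varphi]\cup\{e_{y,0}\mid y\in Y\}$ and $o=\mathsf{or}(S_0,S_0)$. Add a path $s_{z_1}\to\dots\to s_{z_p}\to o$, and give each $s_z$ a second successor $\mathsf{and}(\emptyset)$.

4. *Cycle.* The initial vertex $v_0$ has successors $\top$ and $v_1=\mathsf{and}(\{v_0,s_{z_1}\})$.

Every play except $(v_0v_1)^\omega$ ends in a sink. The players and their bounds are as follows.

| Player | Vertices | Target set | $m$ | $r$ |
|---|---|---|---|---|
| $P$ | $v_0$, choice vertices, sinks | all sinks | $\infty$ | $\infty$ |
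| $G$ | and-vertices | all sinks except $\bot$ | $\infty$ | $1$ |
| $B$ | the vertices $\ell_y$ | $\{t_{z,0}\mid z\in Z\}$ | $0$ | $0$ |
| each $z\in Z$ | $s_z$ and $t_{z,1}$ | $\{t_{z,0}\}$ | $1$ | $\infty$ |
| one per or-vertex | that vertex | $\emptyset$ | $1$ | $\infty$ |

The instance is built in polynomial time. We first show that off-tree, a solution has little freedom.

**Lemma 10.** *Let $\Theta$ be a solution and let $g$ end in an and-vertex.*

1. *Every outcome from $g$ ends in a sink other than $\bot$.*
2. *Suppose that $g$ is off-tree and that $h$ is reachable from $g$. Unless $h$ ends in a choice vertex, the moves blocked at $h$ are exactly those to $\bot$ and to and-vertices. If $h$ ends in $\ell_y$, there is a bit $\varepsilon$ such that only $t_{y,\varepsilon}$ is allowed at the two choice vertices that follow.*

*Proof.* We have $\tau_G(g\top)=\{1\}$, so an outcome from $g$ that is losing for $G$ would give a conflict at $g$. This proves (1).

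It follows that moves to $\bot$ are blocked at all histories reachable from $g$, and that $G$ pays at least $1$ at each and-vertex. Let $g$ be off-tree. Since $r_G=1$, nothing else is blocked at $g$, and no further and-vertex is reachable from $g$. Each of $v_0$, $s_z$, $t_{z,1}$ and the or-vertices has just one successor left, which must be allowed.

Since $r_B=0$, both successors of $\ell_y$ are allowed. By Lemma 3, player $B$ then has the same gain on all outcomes from there. His gain is $1$ through $t_{y,0}$ and $0$ through $t_{y,1}$, which gives the last claim. ∎

**Proposition 11.** *This instance has a most permissive solution iff $\Phi$ is true.*

*Proof.* **Suppose that $\Phi$ is true**, and let $f$ have no counterexample. Define $\Theta_f$ as follows. At a choice vertex of $y$, allow only $t_{y,f_y(\alpha)}$, where $\alpha$ is the valuation spelled by the history. At every other non-sink vertex, block exactly the moves to $\bot$ and to and-vertices.

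There is no conflict. Indeed, (W) holds for $P$ and $G$, (L) holds at or-vertices and at $t_{z,1}$, (S) holds at $s_z$, and (W) or (L) holds at $\ell_y$. The only outcome from $v_0$ is $v_0\top^\omega$. On any outcome from any history, $G$ pays at most $1$ and $B$ pays nothing. So $\Theta_f$ is a solution.

We claim that no solution $\Theta'\supseteq\Theta_f$ allows the initial move $(v_0,v_1)$. Otherwise, $h_o=v_0v_1s_{z_1}\cdots s_{z_p}o$ is in the main tree of $\Theta'$. Let $\nu(z)=1$ if $\Theta'$ allows both successors at the prefix of $h_o$ ending in $s_z$, and $\nu(z)=0$ otherwise. Then:

$(*)$ If an extension of $h_o$ in the main tree ends in $t_{z,\varepsilon}$, then $\nu(z)=\varepsilon$.

Indeed, if $\varepsilon=0$, player $z$ wins at this test. He loses through $\mathsf{and}(\emptyset)$, so allowing that move at $s_z$ would be a conflict. If $\varepsilon=1$, the move from the test to $\bot$ is blocked, by Lemma 10(1) applied to $v_0v_1$. Player $z$ pays $1$ there. As $m_z=1$, he has paid nothing at $s_z$.

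At an or-vertex in the main tree, the bound of its owner forces at least one of the two and-vertices to be allowed. Every vertex of the corresponding set is allowed next, because $\Theta'\supseteq\Theta_f$. In particular, the main tree reaches all of $S_0$ after $h_o$. By $(*)$ and induction on subformulas, $\nu$ satisfies $\neg\varphi$.

For the same reason, for each $y$, the main tree continues from $e_{y,0}$ to $\ell_y$. By $(*)$, applied to the tests attached to this path, it spells $\nu|_{D_y}$. The main tree then continues to $t_{y,f_y(\nu|_{D_y})}$, so $\nu(y)=f_y(\nu|_{D_y})$ by $(*)$ again. Thus $\nu$ is a counterexample to $f$. This contradiction proves the claim.

We now apply Lemma 4 to $\Theta_f$. The only play with infinitely many blocked moves is $(v_0v_1)^\omega$. By the claim, any limit above $\Theta_f$ blocks its first move. In such a limit, $G$ pays at least $1$ at each occurrence of $v_1$, and his retaliation penalty is at most $1$. The limit therefore blocks infinitely many moves of this play. Hence a most permissive solution exists.

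**Suppose that $\Phi$ is false**, and let $\Theta$ be any solution. The play $(v_0v_1)^\omega$ is not an outcome from $v_0$, since $P$ would prefer $\top$. Let $g$ be the shortest off-tree history in $(v_0v_1)^+$. Let $g'$ be $gs_{z_1}\cdots s_{z_p}o$ followed by the first and-vertex of $o$.

For $y\in Y$ and $\alpha\in\{0,1\}^{D_y}$, extend $g'$ to $\ell_y$ by the path spelling $\alpha$. Apply Lemma 10(2) at the last and-vertex of this history, and let $f_y(\alpha)$ be the bit obtained. Let $\nu$ be a counterexample to $f$. We obtain $\Theta'$ from $\Theta$ by also allowing:

- all moves of $g$;
- the move to $\mathsf{and}(\emptyset)$ at the prefix of $g'$ ending in $s_z$, whenever $\nu(z)=1$;
- the last move of $g'$;
- inductively, one move at each or-vertex that becomes reachable from $g'$. In the formula, we choose a disjunct that is true under $\nu$. At $e_{y,k-1}$, we choose the and-vertex that has the successor $t_{x_k,\nu(x_k)}$.

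Then $\Theta'\ne\Theta$. By Lemma 10 and the choice of $\nu$, every test reachable from $g$ under $\Theta'$ has the form $t_{z,\nu(z)}$. We check that $\Theta'$ is a solution.

*Conflicts.* They can only appear at prefixes of modified histories. These end in $v_0$, an and-vertex, an or-vertex or some $s_z$. There are finitely many new moves, and each leads to an and-vertex or to $v_0$, whose successors are $\top$ and an and-vertex. By Lemma 10(1), all outcomes from histories ending in $v_0$ or in an and-vertex still end in a sink other than $\bot$. So (W) holds there. At or-vertices, (L) holds. At the prefix of $g'$ ending in $s_z$, (S) holds if $\nu(z)=0$. If $\nu(z)=1$, then $t_{z,0}$ is not reachable and (L) holds.

*Penalties.* All modified histories lie in the main tree of $\Theta'$, so retaliation penalties do not increase. An outcome from $v_0$ that does not extend $g$ is an outcome of $\Theta$, or visits only vertices of $P$ and $G$. On an outcome that extends $g$, player $B$ pays nothing and the owner of each or-vertex pays at most $1$. Player $z$ pays $1$ at $s_z$ only if $\nu(z)=0$, and $1$ at $t_{z,1}$ only if $\nu(z)=1$. The main bounds hold.

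Thus no solution is most permissive. ∎

This proves the hardness in Theorem 9(1). The same difficulty is present with finite bounds, in games where existence is guaranteed.

**Corollary 12.** *For SPEs, it is NEXPTIME-hard to decide whether some most permissive solution blocks a given initial move. This holds with unit weights, finite unary bounds, and no cycles other than the loops on sinks.*

*Proof.* Remove the edge from $v_1$ to $v_0$. No penalty can now exceed $|E|$, so we may replace $\infty$ by $|E|$. There are finitely many profiles, so every solution is below a most permissive one. If $\Phi$ is true, all solutions above $\Theta_f$ block $(v_0,v_1)$. If $\Phi$ is false, the above construction with $g=v_0v_1$ enlarges every solution that blocks this move. ∎

### 5.2 Lower bound without penalties

**Proposition 13.** *Deciding whether a reachability game has a most permissive SPE is PSPACE-hard.*

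*Proof.* We start from the usual game $H$ for a quantified Boolean formula with a CNF matrix, in the style of [5]. Two players $\exists$ and $\forall$ choose one literal vertex per variable, as dictated by the quantifiers. The play then goes through one vertex per clause, each owned by a separate player. This player may exit to his own sink or continue. His targets are that sink and the literals of his clause. After the last clause comes a final sink, which is the only target of $\exists$. The targets of $\forall$ are the exit sinks.

The game $H$ always has an SPE in which $\exists$ loses: let every clause player exit. If the formula is true, it also has one in which $\exists$ wins. Clause players exit iff their clause is false, and $\exists$ and $\forall$ play optimally from every history. If the formula is false, $\exists$ loses in every SPE. Indeed, $\forall$ can force a false clause, and in an SPE the player of that clause does not let the play reach the final sink.

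Now add a new initial vertex $\ell$, owned by $\exists$, with two successors $a$ and $a'$. Both belong to a new player $P$, and both have as successors $\ell$ and the initial vertex of $H$. The latter is the only target of $P$.

*Suppose that the formula is true.* The game $H$ has finitely many profiles. For $\varepsilon\in\{0,1\}$, let $\Theta^\varepsilon$ be maximal among its permissive SPEs in which $\exists$ initially has type $\{\varepsilon\}$. Let $\Theta$ allow both moves at $\ell$, block all moves back to $\ell$, and follow $\Theta^{k\bmod 2}$ in $H$ after $k$ visits to $\ell$. By Lemma 3, it is a permissive SPE.

Let $\Theta'\supseteq\Theta$ be a permissive SPE. At the $k$-th visit to $\ell$, two moves are allowed. The type of $\exists$ is therefore a singleton, necessarily $\{k\bmod 2\}$. Consecutive visits have different types, so $\Theta'$ allows no move back to $\ell$. By the maximality of $\Theta^0$ and $\Theta^1$, it also agrees with $\Theta$ inside $H$. Hence $\Theta$ is most permissive.

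*Suppose that the formula is false*, and let $\Theta$ be a permissive SPE. At all histories ending in $\ell$, $a$ or $a'$, player $\exists$ has type $\{0\}$. Player $P$ has type $\{1\}$ there, since he can enter $H$ from $a$ and $a'$. In particular, some move back to $\ell$ is blocked. Allowing this single move changes none of these types, so it creates no conflict. Hence $\Theta$ is not most permissive. ∎

### 5.3 Matching upper bounds

**Proposition 14.** *For SPEs with unary bounds, the existence of a stable solution is in PSPACE, and the existence of a stable and closed solution is in NEXPTIME.*

*Proof sketch.* By Lemma 6, stability can be checked locally from the types, the sets $C(h)$ and the budgets. This leads to a Büchi game of exponential size. Along allowed moves, these data change polynomially many times. Across a blocked move, only the types of two players matter. The game can therefore be stopped after polynomially many rounds.

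To certify closedness, we attach to each off-tree history a set of demands that no larger profile can meet there. There are doubly exponentially many such sets. However, each demand is passed unchanged to at most one successor, and otherwise only produces strictly stronger demands. A positional winning strategy therefore visits only exponentially many positions. The full proof is in Appendix A. ∎

Theorem 9 follows from Theorem 8 and Propositions 11, 13 and 14.

## 6 Conclusion

Asking for a most permissive solution leaves the NE problems solved in [12] unchanged. For SPEs with unary bounds, the question stays in PSPACE on tame instances, and a single player violating tameness makes it NEXPTIME-complete.

We have not treated NEs with finite retaliation bounds, nor upper bounds for SPEs when the bounds are written in binary. Our existence proofs use Zorn's lemma, and it would also be useful to know how much memory a most permissive solution requires.

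## A Proofs of Section 5: Computation of most permissive equilibria

We prove Proposition 14. Let $M$ be the largest finite bound, or $0$ if there is none. We use that Büchi games on finite graphs are positionally determined [13], and that alternating polynomial time equals PSPACE [8].

### A.1 Stable solutions

A *label* is a tuple $\lambda=(v,I,\tau,C,\beta,\mu)$ where:

- $v\in V$ and $I,C\subseteq N$;
- each $\tau_j$ is a non-empty subset of $\{0,1\}$, equal to $\{1\}$ if $j\in I$;
- $\beta\in\{0,\dots,M,\infty\}^n$ and $\mu\in\{\text{main},\text{off}\}$.

The *initial* labels are those of the form $(v_0,\mathrm{Visit}(v_0),\tau,\emptyset,m,\text{main})$.

Let $v\in V_i$. A *step* from $\lambda$ consists of a non-empty set $A\subseteq\mathrm{Succ}(v)$ of allowed successors, and a label $\lambda^u=(u,I^u,\tau^u,C^u,\beta^u,\mu^u)$ for every successor $u$. A successor $u\notin A$ is *addable* if $\tau_i$ is a singleton and $\tau^u_j=\tau_j$ for all $j\in C\cup\{i\}$. Reading the $\tau^u$ as types, we require the following.

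1. $I^u$, $C^u$, $\beta^u$ and $\mu^u$ obey the update rules of $\mathrm{Visit}$, $C$, $\beta$ and membership in the main tree.
2. $\tau_j=\bigcup_{u\in A}\tau^u_j$ for all $j$, and there is no conflict.
3. If $\mu=\text{off}$, no non-empty set $U$ of addable successors satisfies $\beta-c(v,A\cup U)=r$.

Off-tree budgets are at most $r$, so it suffices to test (3) on the set of all addable successors. Steps can thus be checked in polynomial time.

A *labelled tree* starts from an initial label and chooses a step at each history. It defines a profile. It is *truthful* if its components $\tau$ are the actual types of that profile. By Lemmas 3 and 6, the profiles defined by truthful trees are exactly the stable solutions.

We check truthfulness with a rotating pointer, as in tableaux for branching-time logic [10]. Two players, Builder and Spoiler, play on positions $(\lambda,p)$ with $p\in N$. Builder first picks an initial label, and $p=1$. In each round, she picks a step, and loses if there is none. If $p\notin I$ and $1\in\tau_p$, she also *designates* some $u\in A$ with $1\in\tau^u_p$. Spoiler then moves to any successor.

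The pointer is kept on the move to the designated successor. It *advances* cyclically on all other allowed moves, and is reset to $1$ on blocked moves. A move is *good* if it is blocked, or if it advances the pointer and no $j\notin I$ has $\tau_j=\{1\}$. Builder wins if there are infinitely many good moves.

**Lemma 15.** *A labelled tree is truthful iff it can be completed by designations into a winning strategy of Builder.*

*Proof.* In a truthful tree, designate a successor on a shortest allowed path to $F_p$. Consider a play with finitely many blocked moves. The pointer advances infinitely often. The components $I$ and $\tau$ become constant, and then every $j$ with $\tau_j=\{1\}$ belongs to $I$. So Builder wins.

Conversely, fix a winning strategy, a history $h$ labelled with $\tau$, and a player $j$. Along allowed moves, the labelled types can only shrink.

- If an outcome from $h$ is winning for $j$, it reaches a label of type $\{1\}$ for $j$. So $1\in\tau_j$.
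- If an outcome from $h$ is losing for $j$, then $0\in\tau_j$. Otherwise it would have no good move after $h$.
- If $0\in\tau_j$, follow allowed successors whose type for $j$ contains $0$. Player $j$ never enters $I$, so this outcome is losing.
- If $1\in\tau_j$, follow allowed successors whose type for $j$ contains $1$, taking the designated one when $p=j$ and $j\notin I$. If $j$ never entered $I$, the pointer would eventually stop advancing. So this outcome is winning. ∎

**The PSPACE bound.** We modify the game at blocked moves. For a blocked successor $u$, let $j$ be the least player of $C\cup\{i\}$ with $\tau^u_j\ne\tau_j$, or $j=i$ if there is none. When Spoiler chooses $u$, the game goes to the *summary*
$$(u,\ I^u,\ C^u,\ i,\ \tau^u_i,\ j,\ \tau^u_j).$$
Builder then picks any off-tree label with budget $r$ that agrees with this summary.

Substituting this label for $\lambda^u$ still gives a step. Indeed, conflicts and pinning only depend on the types of player $i$, and a successor that was not addable remains so. A winning strategy in the modified game thus gives one in the original game, by making these substitutions. The converse is clear.

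Along a play, $I$ takes at most $n+1$ values, and $C^u\subseteq\{i\}$ in a summary. So a play contains $O(|V|n^3)$ distinct summaries. Along allowed moves, $I$ and $C$ grow while $\tau$ and $\beta$ decrease. A stretch without summaries thus contains at most $|V|\,n\,(3n+nM+1)$ distinct positions. Some position therefore repeats after polynomially many rounds.

As in [9], stop at the first repetition, and let Builder win iff the cycle formed contains a good move. A positional winning strategy of either player also wins this finite game. The winner can thus be found in alternating polynomial time. ∎

### A.2 Closed solutions

Fix a solution $\Theta$, with types $\tau$. A *demand* is a triple $q=(W,L,b)$ with $W,L\subseteq N$ and $0\le b\le m$, where $b_j=\infty$ iff $m_j=\infty$. We write $(W',L',b')\le(W,L,b)$ if $W'\supseteq W$, $L'\supseteq L$ and $b'\le b$. Smaller demands are stronger. A strictly decreasing sequence of demands has at most $\delta=2n+nM$ steps.

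A profile $\Theta'\supseteq\Theta$ *meets* $q$ at an off-tree history $h$ if:

- it has no conflict at any extension of $h$;
- among these extensions, it differs from $\Theta$ only at those reachable from $h$ under $\Theta'$;
- its outcomes from $h$ are winning for all players of $W$ and losing for all players of $L$;
- $\mathrm{Pen}_{\Theta'}(h)\le b$.

We then call $q$ *feasible* at $h$. A profile that meets a demand also meets all larger ones.

A *candidate* is a pair $(h,U)$ such that $h$ is in the main tree, its owner $i$ has a singleton type at $h$, and $U$ is a non-empty set of blocked successors. Its demand is $q(h,U)=(W,L,b(h,U))$, where $W$ and $L$ consist of the players of $C(h)\cup\{i\}$ whose type at $h$ is $\{1\}$ and $\{0\}$ respectively.

**Lemma 16.** *$\Theta$ is closed iff, for every candidate $(h,U)$, the demand $q(h,U)$ is infeasible at $hu$ for some $u\in U$.*

*Proof.* Suppose that $q(h,U)$ is feasible at every $hu$ with $u\in U$. Allow $U$ at $h$, and follow a profile that meets the demand after each $hu$. This gives a permissive SPE by Lemma 6. It respects the main bounds by the definition of $b(h,U)$. It respects the retaliation bounds since it differs from $\Theta$ only on its own main tree. So $\Theta$ is not closed.

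Conversely, let a solution $\Theta'\supseteq\Theta$ have a larger main tree. Let $h$ be a shortest history of the main tree of $\Theta$ where $U=\Theta'(h)\setminus\Theta(h)$ is non-empty. Let $\Theta''$ agree with $\Theta'$ at $h$ and at the histories reachable under $\Theta'$ from some $hu$ with $u\in U$, and with $\Theta$ elsewhere. As $\Theta''\subseteq\Theta'$, it is a permissive SPE. By Lemma 6, $(h,U)$ is a candidate and $\Theta''$ has the types required by $q(h,U)$. Finally, $\mathrm{Pen}_{\Theta''}(hu)=\mathrm{Pen}_{\Theta'}(hu)\le b(h,U)$. So $\Theta''$ meets the demand at every such $hu$. ∎

We now describe feasibility one move at a time. Let $h$ be off-tree and end in $v\in V_i$, and let $q=(W,L,b)$. If $L\cap\mathrm{Visit}(h)\ne\emptyset$, then $q$ has no option at $h$. Otherwise, an *option* is a pair $(A,q')$ such that $\Theta(h)\subseteq A\subseteq\mathrm{Succ}(v)$, the triple $q'=(W',L',b-c(v,A))$ is a demand, and one of the following holds:

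- $(W',L')=(W\cup\{i\},L)$;
- $(W',L')=(W,L\cup\{i\})$, and $\tau_i(hu)=\{0\}$ for all successors $u\notin A$;
- $(W',L')=(W,L)$, $|A|=1$, and $\tau_i(hu)=\{0\}$ for all successors $u\notin A$.

These are the cases (W), (L) and (S) of Lemma 3, which gives:

$(\dagger)$ If $\Theta'$ meets $q$ at $h$, there is an option $(\Theta'(h),q')$ such that $\Theta'$ meets $q'$ at $hu$ for every $u\in\Theta'(h)$.

Consider the game in which, from $(h,q)$, Extender picks an option $(A,q')$, her opponent picks $u\in A$, and the game continues from $(hu,q')$. Extender wins if she always has an option and the play is winning for every player who ever belongs to $W$.

She has a winning strategy iff $q$ is feasible at $h$. One direction is $(\dagger)$. For the other, allow the set $A$ that she picks at each history reached by her strategy, and follow $\Theta$ elsewhere. The resulting outcomes satisfy all demands encountered. Each option played therefore ensures (W), (L) or (S), and the profile meets $q$.

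For a set $O$ of demands, let ${\downarrow}O$ be its downward closure. A demand $(W,L,b)$ is *settled* at $h$ if $W\subseteq\mathrm{Visit}(h)$. A *certificate* assigns an antichain $O(h)$ of demands to every history, empty on the main tree, subject to four conditions.

- **(O1)** For every candidate $(h,U)$, we have $q(h,U)\in{\downarrow}O(hu)$ for some $u\in U$.
- **(O2)** For every $q\in O(h)$ and each of its options $(A,q')$ at $h$, we have $q'\in{\downarrow}O(hu)$ for some $u\in A$.
- **(O3)** If $h$ is off-tree, then $O(hu)\subseteq{\downarrow}O(h)$ for all $u$, and each $q\in O(h)$ belongs to $O(hu)$ for at most one $u$.
- **(O4)** Along every play, from some point on, $O(h)$ contains no demand settled at $h$.

By (O3), $O(h)$ is eventually constant along every play. Condition (O4) is analogous to the acceptance condition used for very weak alternating automata [11].

**Lemma 17.** *$\Theta$ is closed iff it has a certificate.*

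*Proof.* $(\Leftarrow)$ By (O1) and Lemma 16, it suffices to show that no demand of $O(h)$ is feasible at $h$. Otherwise, choose a history $h$ where this fails, with ${\downarrow}O(h)$ minimal for inclusion. Let $\Theta'$ meet $q\in O(h)$ at $h$.

By $(\dagger)$ and (O2), there is $u\in\Theta'(h)$ such that $O(hu)$ contains a demand feasible at $hu$. Minimality and (O3) give $O(hu)=O(h)$. Moreover, $\Theta'$ meets $q$ at $hu$. Repeating this argument gives an outcome of $\Theta'$ from $h$ along which $q$ stays in $O$. As $\Theta'$ meets $q$, this demand eventually becomes settled, contradicting (O4).

$(\Rightarrow)$ Call an option of $q$ *stationary* if $q'=q$. If stationary options exist, one of them has a least set $A$. To see this, let $A_0$ be $\Theta(h)$ together with, when $b_i$ is finite, the successors reached by edges of positive weight. If $i\in W$, the least set is $A_0$. Otherwise, it is $A_0$ together with the successors $u$ such that $\tau_i(hu)\neq\{0\}$.

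We build $O$ from the root by *sending* infeasible demands to successors. We let $O(hu)$ consist of the maximal demands sent to $hu$. For each candidate $(h,U)$, send $q(h,U)$ to a successor given by Lemma 16. This ensures (O1).

Let $q\in O(h)$. Since $q$ is infeasible at $h$, each option $(A,q')$ has some $u\in A$ with $q'$ infeasible at $hu$. Send $q'$ to one such successor for every non-stationary option, and for the least stationary option if there is one. This last choice serves all stationary options, so (O2) holds.

Since $O(h)$ is an antichain, a demand $q\in O(h)$ can belong to $O(hu)$ only if it was sent there by its own least stationary option. All demands sent are at most their sender, so (O3) holds.

For (O4), we choose the successor more carefully when $q$ is settled. Consider the paths from $h$ that move inside least stationary options and along which $q$ stays infeasible. One of them reaches a history where $q$ has no stationary option. Otherwise, Extender would win from $(h,q)$: she plays these options while $q$ is infeasible, and switches to a winning strategy if it becomes feasible. Send $q$ along a shortest such path. The remaining length decreases at each move, so a settled demand cannot stay in $O$ forever. As $O$ is eventually constant along every play, (O4) holds. ∎

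**The NEXPTIME bound.** Add an antichain $O$ to each position of the original game of Section A.1. Together with her step, Builder now chooses antichains for the successors that satisfy (O1)–(O3) and are empty on main labels. These conditions only depend on the position and on the step. A move now counts as good only if, in addition, the current $O$ contains no settled demand.

Since $O$ and $I$ are eventually constant along every play, Lemmas 15 and 17 show that Builder wins iff there is a stable and closed solution. If she wins, fix a positional winning strategy. We count the positions reachable under it.

Let $K$ bound $|V|$, the number of pairs $(\lambda,p)$ and the number of demands. We can take $\log K$ polynomial in the size of the instance. At most $K$ positions have $O=\emptyset$.

A *thread* starts from a position and a demand $q$ in its antichain. It follows the unique successor whose antichain contains $q$, as long as there is one. Since ${\downarrow}O$ can only shrink, a thread visits at most $K^2$ distinct positions.

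The threads of *generation $0$* start at successors of positions with a main label. There are at most $K^3$ of them. The *children* of a thread with demand $q$ start at a successor of one of its positions, with a demand $q'<q$. Each thread has at most $K^4$ children. By (O3), every demand in a reachable position is carried there by a thread of generation at most $\delta$. The number of reachable positions is therefore at most
$$K+(\delta+1)\,K^{4\delta+5}.$$
This is exponential, because $\delta=2n+nM$ is polynomial for unary bounds.

Each position and each choice of Builder has a description of exponential size. The algorithm guesses the reachable part of the strategy. It checks that all choices are legal, that all successors have been listed, and that every cycle contains a good move. This takes nondeterministic exponential time, which completes the proof of Proposition 14. ∎
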